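# Optimal Orders of Convergence of Block Preconditioned Hermitian and Skew-Hermitian Splitting Methods with Exact Schur Complements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block preconditioned Hermitian and skew-Hermitian splitting iteration for a block tridiagonal system has one parameter for each of the $\ell$ blocks. We determine how much these parameters can gain when the diagonal blocks are Hermitian positive semidefinite, the first is definite, the couplings have full column rank, and the preconditioning blocks are the exact Schur complements. With equal parameters, the worst-case convergence factor is at least $1-O(\ell^{-3})$. With the best parameters it is $1-\Theta(\ell^{-1})$. If all diagonal blocks but the first vanish and the block sizes strictly decrease, the optimal factor is $1-\Theta(\ell^{-2/3})$. Both optimal orders are attained by explicit parameters depending only on $\ell$.

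**Keywords:** Hermitian and skew-Hermitian splitting, block tridiagonal matrix, multiple saddle-point problem, optimal parameters, convergence factor.

**AMS(MOS) Subject Classifications:** 65F10, 65F08, 30C15.

## 1 Introduction

Our subject is the non-Hermitian positive semidefinite linear system

$$Ax\equiv\begin{pmatrix}A_1&E_1&&\\-E_1^*&A_2&\ddots&\\&\ddots&\ddots&E_{\ell-1}\\&&-E_{\ell-1}^*&A_\ell\end{pmatrix}x=b,\qquad A_j\in\mathbf C^{n_j\times n_j},\quad \ell\ge2.\tag{1.1}$$

Throughout, $A_1$ is Hermitian positive definite, $A_2,\dots,A_\ell$ are Hermitian positive semidefinite, and each $E_j$ has full column rank. The Schur complements

$$P_1=A_1,\qquad P_{j+1}=A_{j+1}+E_j^*P_j^{-1}E_j\tag{1.2}$$

are then Hermitian positive definite.

The Hermitian and skew-Hermitian splitting (HSS) iteration is due to Bai, Golub and Ng [4], and Benzi and Golub [7] extended it to saddle-point problems. Bai, Golub and Li [3] introduced the *block preconditioned HSS* (BPHSS) iteration, which attaches a parameter $\alpha_j>0$ to each block. They proved convergence for all parameters, on a class containing (1.1), but gave no rate.

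For $\ell=2$ and $A_2=0$, the best single parameter was found by Bai, Golub and Pan [5], and the best pair by Bai and Golub [2]. With the exact Schur complement both give the convergence factor zero, so the second parameter gains nothing. For general $\ell$, Sogn and Zulehner [12] obtained sharp spectral bounds for the symmetric form of (1.1) preconditioned by $\mathrm{Diag}(P_j)$; see also [8]. Those results concern the preconditioned matrix, not a splitting iteration. We know of no earlier estimate of the optimal BPHSS factor as a function of $\ell$.

In this paper we ask what $\ell$ parameters achieve that one cannot, when the blocks (1.2) are used. Section 3 shows that they raise the worst-case gap between the convergence factor and 1 from $O(\ell^{-3})$ to $\Theta(\ell^{-1})$. Section 4 contains the main result. If $A_2=\dots=A_\ell=0$ and $n_1>\dots>n_\ell$, then the optimal gap is $\Theta(\ell^{-2/3})$ for every such matrix.

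The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 The Block Preconditioned HSS Method

Let $\mathcal H=\frac12(A+A^*)$, $\mathcal S=\frac12(A-A^*)$ and $Q=\mathrm{Diag}(\alpha_1P_1,\dots,\alpha_\ell P_\ell)$, with $P_j$ from (1.2).

**The BPHSS Iteration Method.** For $k=0,1,2,\dots$, solve

$$\begin{cases}(Q+\mathcal H)x^{(k+\frac12)}=(Q-\mathcal S)x^{(k)}+b,\\(Q+\mathcal S)x^{(k+1)}=(Q-\mathcal H)x^{(k+\frac12)}+b.\end{cases}$$

Denote the iteration matrix by $\mathcal L$. By [3, Theorem 4.2], $\rho(\mathcal L)<1$ for all $\alpha_1,\dots,\alpha_\ell>0$.

Put $\widehat E_j=P_j^{-1/2}E_jP_{j+1}^{-1/2}$ and $\widehat E_0=\widehat E_\ell=0$. By (1.2) these matrices are contractions, and

$$H:=Q^{-1/2}\mathcal HQ^{-1/2}=\mathrm{Diag}\big(\alpha_j^{-1}(I-\widehat E_{j-1}^*\widehat E_{j-1})\big),\qquad S:=Q^{-1/2}\mathcal SQ^{-1/2}=W-W^*.$$

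Here the only nonzero blocks of $W$ are $b_j\widehat E_j$ in the positions $(j,j+1)$, with $b_j=(\alpha_j\alpha_{j+1})^{-1/2}$.

We measure errors in the usual, parameter-dependent, HSS norm $\|x\|_*=\|Q^{-1/2}(Q+\mathcal S)x\|$. Then $\|\mathcal L^k\|_*=\|\overline{\mathcal L}^k\|$, where

$$\overline{\mathcal L}=(I-H)(I+H)^{-1}(I-S)(I+S)^{-1}$$

is a contraction similar to $\mathcal L$. Its eigenvalues are the numbers $\lambda=(1+s)/(1-s)$ for which

$$\big((I+sH)S+H+sI\big)x=0\tag{2.1}$$

has a solution $x\ne0$. They satisfy

$$\operatorname{Re}s<0,\qquad 1-|\lambda|^2=\frac{4|\operatorname{Re}s|}{|1-s|^2}.\tag{2.2}$$

Let $\mathcal L_m$ be the matrix $\overline{\mathcal L}$ for the scalar system of order $m$ with $A_1=E_j=1$, $A_2=\dots=A_m=0$ and parameters $\alpha_1,\dots,\alpha_m$. The following reduction parallels [12, Theorem 2.3].

**Lemma 2.1.** *The eigenvalues of $\mathcal L_m$, with multiplicities, are $(1+s)/(1-s)$, where $s$ runs over the zeros of the polynomial $y_m$ defined by*

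$$y_0=1+s/\alpha_1,\qquad y_1=1+\alpha_1s,\qquad y_m=\alpha_msy_{m-1}+y_{m-2}.\tag{2.3}$$

*For every $m\ge2$ these zeros have the sum $-\alpha_1^{-1}-\alpha_1^{-2}\alpha_2^{-1}$. If $A_2=\dots=A_\ell=0$, then $\overline{\mathcal L}$ is unitarily similar to the direct sum of $n_m-n_{m+1}$ copies of $\mathcal L_m$, $m=1,\dots,\ell$, where $n_{\ell+1}=0$.*

*Proof.* For the scalar system, multiply the matrix in (2.1) by $Q^{1/2}$ on both sides. The result is tridiagonal, with diagonal $1+\alpha_1s,\alpha_2s,\dots,\alpha_ms$, superdiagonal $1+s/\alpha_1,1,\dots,1$, and subdiagonal entries $-1$. Its determinant is $y_m$, and is also a constant multiple of $(1-s)^m\det(\lambda I-\mathcal L_m)$. The sum of the zeros can be read from $y_2$, and (2.3) preserves it.

If $A_2=\dots=A_\ell=0$, each $\widehat E_j$ is an isometry. Choosing orthonormal bases successively in $\mathbf C^{n_\ell},\dots,\mathbf C^{n_1}$ makes every $\widehat E_j$ equal to $\binom I0$. This gives the direct sum. □

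We shall also use $u_m(x)=i^my_m(-ix)$, which satisfies

$$u_0=1-ix/\alpha_1,\qquad u_1=\alpha_1x+i,\qquad u_m=\alpha_mxu_{m-1}-u_{m-2}.\tag{2.4}$$

## 3 Convergence Theorems

We begin with a single parameter. The exponent below is familiar from homogeneous oscillator chains damped at an end [6].

**Theorem 3.1.** *If $A_2=\dots=A_\ell=0$ and $\alpha_1=\dots=\alpha_\ell=\alpha$, then $\rho(\mathcal L)\ge1-C\ell^{-3}$ for every $\alpha>0$.*

*Proof.* We may take $\ell$ large. With $\alpha x=2\cos\theta$, (2.4) gives $u_\ell\sin\theta=u_1\sin\ell\theta-u_0\sin(\ell-1)\theta$. Thus a small $\theta\neq0$ gives a zero of $u_\ell$ if

$$\tan\ell\theta=h(\theta):=\frac{\sin\theta}{\cos\theta-F},\qquad F=\frac{u_1}{u_0}=\frac{2\cos\theta+i}{1-2i\alpha^{-2}\cos\theta}.$$

For complex $|\theta|\le c$ we have $\arg F\in[0.4,2.1]$, whatever $\alpha$ is. Hence $h$ is analytic there and $|h(\theta)|\le C|\theta|$. By Rouché's theorem, $\ell\theta=\pi+\arctan h(\theta)$ has a root with $|\theta-\pi/\ell|\le C\ell^{-2}$. The corresponding zero $s=-2i\alpha^{-1}\cos\theta$ of $y_\ell$ satisfies $|\operatorname{Re}s|\le C\ell^{-3}|s|$. Now use Lemma 2.1 and (2.2). □

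Letting the parameters grow by a factor of about two along the diagonal already changes the exponent. The proof is a positive commutator argument, in the tradition of Putnam [11].

**Theorem 3.2.** *(a) If $\alpha_j=4(1+j/\ell)$, then every system (1.1) satisfies*

$$\rho(\mathcal L)\le1-\frac1{2560\,\ell}.$$

*(b) For any fixed positive parameters, the supremum of $\rho(\mathcal L)$ over the systems (1.1) with $\ell$ blocks is at least $1-40/\ell$.*

*Proof.* (a) Use the formulas for $\alpha_j$ and $b_j$ to define $b_0$ and $b_\ell$ as well. Then $\|H\|,\|W\|\le\frac14$ and $b_{j-1}^2-b_j^2\ge1/(64\ell)$ for $1\le j\le\ell$.

Let a unit vector $x$ satisfy (2.1), and put $\gamma=-\operatorname{Re}s$ and $\eta=\|H^{1/2}x\|$. From $(H+S)x=-s(I+HS)x$ we get $|s|<1$. For $0\le h\le\frac14$,

$$\operatorname{Re}\frac{h+s}{1+sh}=\frac{h(1+|s|^2)-\gamma(1+h^2)}{|1+sh|^2}\ge\frac{16}{25}h-\frac{17}9\gamma .$$

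Since $x^*(I+sH)^{-1}(H+sI)x=-x^*Sx$ is purely imaginary, it follows that $\eta^2\le3\gamma$. Equation (2.1) can also be written as

$$Sx=-sx-Hz,\qquad z=(1-s^2)(I+sH)^{-1}x.\tag{3.1}$$

Hence $\|H^{1/2}z\|\le\frac83\eta$ and $\|H^{1/2}Sx\|\le\frac53\eta$.

Let $G=W+W^*$, and define $d\ge0$ by $d^2=\sum_jb_j^2x_j^*(I-\widehat E_j\widehat E_j^*)x_j$. Then

$$\operatorname{Re}\,(Gx)^*Sx=\|Wx\|^2-\|W^*x\|^2\ge\frac1{64\ell}+d^2-\frac{\eta^2}4 .$$

Every contraction $E$ satisfies $E(I-E^*E)E^*\preceq I-EE^*$, so $\|H^{1/2}W^*x\|\le d/2$. As $G=S+2W^*$, (3.1) yields

$$\operatorname{Re}\,(Gx)^*Sx\le\frac\gamma2+\frac83\eta\Big(\frac53\eta+d\Big)\le\frac\gamma2+\frac{56}9\eta^2+d^2 .$$

Together these bounds give $1/(64\ell)\le20\gamma$. Finally, $1-|\lambda|\ge\gamma/2$ by (2.2).

(b) Call the supremum $r$. Take scalar blocks $A_1=1$, $E_1=t\in(0,1]$, $A_2=1-t^2$, with all other $E_j=1$ and $A_j=0$. For $t=1$ we obtain $\mathcal L_\ell$. As $t\to0$, the limit of $\overline{\mathcal L}$ has as a direct summand the matrix $\mathcal L_{\ell-1}$ formed with $\alpha_2,\dots,\alpha_\ell$. Both matrices therefore have spectral radius at most $r$.

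Their determinants have moduli $|\alpha_p-1|/(\alpha_p+1)$, with $p=1$ and $p=2$ respectively. If $\min(\alpha_1,\alpha_2)\le\frac12$, this gives $r^{\ell-1}\ge\frac13$, and so $r\ge1-3/\ell$. Otherwise, by Lemma 2.1, some zero of $y_\ell$ has $|\operatorname{Re}s|\le10/\ell$, and (2.2) applies. □

## 4 Applications to Multiple Saddle-Point Problems

From now on $A_2=\dots=A_\ell=0$. When the block sizes strictly decrease, Lemma 2.1 shows that one parameter sequence must control the zeros of all of $y_1,\dots,y_\ell$. We first show what this costs.

We use Schottky's theorem [9] in the following form. If a function is analytic in a disc, omits $0$ and $-\pi$, and has modulus at most 1 at the centre, then its modulus is at most $C$ on the concentric disc of half the radius.

**Theorem 4.1.** *Let $A_2=\dots=A_\ell=0$ and $n_1>\dots>n_\ell$. Then*

$$\rho(\mathcal L)\ge1-C\ell^{-2/3}\qquad\text{for all }\alpha_1,\dots,\alpha_\ell>0.$$

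*Proof.* Put $R=(1+\rho(\mathcal L))/(1-\rho(\mathcal L))$. It suffices to show that $\ell\le CR^{3/2}$. By Lemma 2.1, all zeros of $u_1,\dots,u_\ell$ lie in the closed disc $\Delta$ with diameter $[-iR,-i/R]$.

*Phases.* By (2.4), $F_j=u_j/u_{j-1}$ has positive imaginary part on the closed upper half-plane, and

$$\operatorname{Im}(u_j\bar u_{j-1})=\omega:=1+x^2\qquad(x\in\mathbf R).$$

For real $x$ let $\psi_j=\arg F_j\in(0,\pi)$ and $\Psi_q=\psi_{q+1}+\dots+\psi_\ell$, where $1\le q\le\ell-1$. Multiplying the recurrence for $u_{j+1}$ by $\bar u_j$ gives

$$x\,\alpha_{j+1}|u_j|^2/\omega=\cot\psi_j+\cot\psi_{j+1}.\tag{4.1}$$

We have $\Psi_q(0)\ge\pi/2$. Moreover, $\Psi_q=\theta_\ell-\theta_q$, where $\theta_j(x)$ is the sum of $\arg(x-z)\in(0,\pi)$ over the zeros $z$ of $u_j$. The zeros of $u_\ell$ have the same sum as those of $u_2$, so they satisfy $\sum|\operatorname{Im}z|\le2R$. Hence, for $x\ge4R$,

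$$\Psi_q(x)\le\theta_\ell(x)\le\frac{2R}{x-R}<\frac\pi4 .$$

The largest real solution $X_q$ of $\Psi_q(x)=\pi/4$ therefore lies in $(0,4R)$, and it decreases with $q$. We show that it cannot decrease slowly.

*Continuation.* Define real polynomials by $p_\ell=0$, $p_{\ell-1}=1$ and $p_{j-1}=\alpha_{j+1}xp_j-p_{j+1}$. They form a Sturm sequence, so $p_j$ has only real zeros for $j<\ell$. Writing $u^\#(z)=\overline{u(\bar z)}$, we have

$$u_\ell u_j^\#-u_\ell^\#u_j=2i\omega p_j,\qquad\text{and so}\qquad \omega p_j=|u_\ell||u_j|\sin\Psi_j\ \text{ on }\mathbf R.\tag{4.2}$$

Fix $q\le\ell-2$ and put $x_0=X_q$. With $\tau=(R+R^{-1})/2$, the distance from $x_0$ to $\Delta$ is

$$\sqrt{x_0^2+\tau^2}-\sqrt{\tau^2-1}\ge r:=\frac{1+x_0^2}{6R}.$$

Since $-i\in\Delta$, none of $\omega$, $u_j$, $u_j^\#$ ($j\ge1$) vanishes in $|z-x_0|<r$. Thus $\Psi_j$ continues analytically to this disc, with

$$e^{2i\Psi_j}-1=\frac{2i\omega p_j}{u_\ell^\#u_j}.$$

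It can take a value in $\pi\mathbf Z$ only at real points, where it is positive. So it omits $0$ and $-\pi$. For $j\ge q$ we have $0<\Psi_j(x_0)\le\pi/4$. Schottky's theorem and Cauchy's estimate now give $\eta=cr$ such that

$$|\Psi_j(z)-\Psi_j(x_0)|\le\pi/8\qquad(|z-x_0|\le2\eta,\quad q\le j\le\ell-1).\tag{4.3}$$

*A derivative bound.* Let $N_j=-p_{j+1}/p_j$. Then $N_{\ell-1}=0$ and $N_j=-1/(\alpha_{j+2}x+N_{j+1})$. By induction, $N_q(z)=\sum_k\mu_k/(\xi_k-z)$ with $\mu_k>0$ and $\xi_k$ real, and

$$N_q'=p_q^{-2}\sum_{j=q+1}^{\ell-1}\alpha_{j+1}p_j^2 .\tag{4.4}$$

The expression $u_{j+1}p_j-u_jp_{j+1}$ does not depend on $j$, so

$$F:=F_{q+1}+N_q=\frac{u_\ell}{u_qp_q}.$$

By (4.3), $p_q$ has no zero in $|z-x_0|\le2\eta$. Hence $\log F$ is analytic there. Choose the branch whose imaginary part equals $\Psi_q$ on the real diameter. In the upper half of the disc this imaginary part lies in $(0,\pi)$. The identity

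$$\log F(z)-\overline{\log F(\bar z)}=2i\Psi_q(z)$$

then shows that $|\operatorname{Im}\log F|\le\pi$ in the whole disc. By the Borel–Carathéodory inequality, $|F(x_0+i\eta)|\le C|F(x_0)|$.

At $x_0$ we have $\arg F=\pi/4$ and $\operatorname{Im}F=\omega/|u_q|^2$. Since $|\xi_k-x_0|\ge\eta$,

$$\frac\eta2N_q'(x_0)\le\operatorname{Im}N_q(x_0+i\eta)\le\operatorname{Im}F(x_0+i\eta)\le\frac{C\omega(x_0)}{|u_q(x_0)|^2}.$$

Inserting (4.4), (4.2) and (4.1), we obtain at $x_0$

$$\sum_{j=q+1}^{\ell-1}(\cot\psi_j+\cot\psi_{j+1})\sin^2\Psi_j\le\frac{Cx_0}\eta\le CR.\tag{4.5}$$

All angles in this sum lie in $(0,\pi/4]$.

*Counting.* Suppose that $q+d\le\ell-1$ and $X_{q+d}\ge x_0-\eta$. By (4.3), $\Psi_j(x_0)\ge\pi/8$ for $q<j\le q+d$. So (4.5) gives $\sum_{j=q+1}^{q+d}1/\psi_j\le CR$. As $\sum_{j=q+1}^{q+d}\psi_j\le\pi/4$, the Cauchy–Schwarz inequality gives $d^2\le CR$.

Consequently there is an integer $d_0\le C\sqrt R$, independent of $q$, such that

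$$\arctan X_q-\arctan X_{q+d_0}\ge\frac{X_q-X_{q+d_0}}{1+X_q^2}\ge\frac cR$$

whenever $q+d_0\le\ell-1$. At most $CR$ consecutive decreases of this size fit into $(0,\pi/2)$. Therefore $\ell\le CR^{3/2}$. □

We next show that this order is attained by

$$\alpha_1=1,\qquad\alpha_j=a\big(j-\tfrac32\big)\quad(j\ge2),\qquad a(t)=\frac{t}{\ell^{1/2}\,(t^2+\ell^{2/3})^{1/4}}.\tag{4.6}$$

With this choice $y_{m+1}=(1+s)Y_m$, where

$$Y_{-1}=Y_0=1,\qquad Y_{m+1}=s\,a\big(m+\tfrac12\big)Y_m+Y_{m-1}\quad(m\ge0).\tag{4.7}$$

Such a recurrence has a slowly varying mode and an alternating one, and zeros arise when the two cancel. Because $a$ is odd and analytic, the initial values excite the alternating mode only exponentially weakly. The next lemma is the tool for proving this. Its method, repeated correction on shrinking complex domains, is that of Neishtadt [10].

For an analytic function $f$ with $|f|<2$, define

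$$\mathcal R[\phi](t)=e^{\phi(t+1/2)}-e^{-\phi(t-1/2)}-f(t),\qquad \phi_0=\operatorname{arsinh}\frac f2,\qquad\phi_{k+1}=\phi_k-\frac{\mathcal R[\phi_k]}{2\cosh\phi_0},$$

using the principal branch. If $f$ is odd, so is every $\phi_k$.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,\frac14]$ with the following property. Let $f$ be analytic in $|t-t_0|<r$, with $|f|^2\le4(1-\kappa^2)$ and $|f'|\le g\le c_1\kappa^3$, where $0<\kappa\le1$. Then, for $1\le k\le c_1\kappa r$ and $|t-t_0|\le1$,*

$$|\phi_k-\phi_0|\le Cg\kappa^{-2},\qquad|\phi_k-\phi_{k-1}|\le C2^{-k}\kappa,\qquad|\mathcal R[\phi_k]|\le C2^{-k}\kappa^2 .$$

*Proof.* We have $|\phi_0|\le\pi/2$, $|\cosh\phi_0|\ge\kappa$ and $|\phi_0'|\le g/(2\kappa)$. Put $h=1/(4c_1\kappa)\ge1$, and let $B_j$ be the disc about $t_0$ of radius $r-(j+1)h$. For $j\le k$ this radius is at least $r/2\ge2$. Let $\mu_j=\sup_{B_j}|\mathcal R[\phi_j]|$. Then $\mu_0\le C_0g/\kappa$ with $C_0$ absolute.

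Assume that $\mu_i\le2^{-i}C_0g/\kappa$ for all $i\le j$, where $j<k$. On $B_j$, the correction $\delta=\phi_{j+1}-\phi_j$ satisfies $|\delta|\le\mu_j/(2\kappa)$. Also $|\phi_i-\phi_0|\le C_0g/\kappa^2$ there for $i\le j+1$. Since $\mathcal R[\phi_j]=-(e^{\phi_0}+e^{-\phi_0})\delta$, for $t\in B_{j+1}$ we get

$$\mathcal R[\phi_{j+1}](t)=\sum_\pm e^{\pm\phi_0(t)}\big(\delta(t\pm\tfrac12)-\delta(t)\big)+O\big(g\kappa^{-2}\sup\nolimits_{B_j}|\delta|\big).$$

By Cauchy's estimate,

$$\mu_{j+1}\le C(h^{-1}+g\kappa^{-2})\mu_j/\kappa\le Cc_1\mu_j\le\mu_j/2$$

if $c_1$ is small. The three bounds follow by induction. □

**Proposition 4.3.** *There are absolute constants $\varepsilon>0$ and $\ell_0$ such that, if $\ell\ge\ell_0$ and $|\operatorname{Re}s|\le\varepsilon\ell^{-2/3}(1+|s|^2)$, then*

$$|Y_m(s)|\ge\exp(-C\ell^{1/3})\qquad(0\le m\le\ell).$$

*Proof.* By conjugation we may assume $\operatorname{Im}s\ge0$. Put $M=\ell^{1/3}$. Differentiation gives

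$$\frac12\le\frac{ta'(t)}{a(t)}\le1\quad(t>0),\qquad|a'(t)|\le\frac{C\ell^{-1/2}}{(|\operatorname{Re}t|+M)^{1/2}}\quad\Big(|\operatorname{Im}t|\le\frac M2\Big).\tag{4.8}$$

The following observation is immediate from (4.7).

(∗) If $|Y_m|\ge|Y_{m-1}|$ and $|s|a(m+\frac12)\ge2$, then $|Y_j|$ is nondecreasing for $j\ge m-1$.

This settles the case $|s|a(\frac12)\ge2$. Otherwise let $\nu\in(\frac12,2\ell]$ be the largest number with $|s|a(\nu)\le2$, and put $\sigma=\nu^{1/3}$. We have $a(\nu)^2\le2$ and

$$1/a(\nu)\le(\ell/\nu)^{1/2}+\ell^{2/3}/\nu\le C(\ell/\nu)^{2/3}.$$

Hence

$$|\operatorname{Re}s|\,a(\nu)\le\varepsilon\ell^{-2/3}\big(a(\nu)+4/a(\nu)\big)\le C\varepsilon\sigma^{-2}.\tag{4.9}$$

We shall choose a large integer $k_0$, then a large number $T$, and finally a small $\varepsilon$. Put $J=c_1\sigma/6$, and take $\ell_0$ so large that $\nu=2\ell$ implies $J\ge2k_0$. In Steps 1–3 we assume $J\ge2k_0$, and the constants do not depend on $k_0$ until it is fixed.

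*Step 1: an approximate solution.* Let $f=sa$. For integers $0\le m\le\nu$ put

$$\kappa_m=\Big(1-\frac m\nu\Big)^{1/2},\qquad k(m)=\lfloor J\kappa_m\rfloor,\qquad g_m=\frac1\nu\Big(\frac{\nu+M}{m+M}\Big)^{1/2}.$$

Let $m_0$ be the last $m$ with $k(m)\ge k_0$, so that $m_0\ge\lfloor3\nu/4\rfloor$. The sets $I_k=\{m:k(m)=k\}$, $k_0\le k\le J$, partition $\{0,\dots,m_0\}$ into intervals. Each is nonempty and has at most $CkJ$ elements, because $1\le\nu(2k+1)/J^2\le CkJ$.

We have

$$g_m\le\frac{\sqrt2}\nu\quad\Big(m\ge\frac\nu2\Big),\qquad g_m\le\frac1\nu+\frac1{\sqrt{\nu(m+M)}}\quad\Big(m<\frac\nu2\Big).\tag{4.10}$$

For $m\le m_0$ we have $\kappa_m\sigma\ge k_0$. Together with $\sigma\le2^{1/3}M$, this gives $g_m\le C\kappa_m\sigma^{-2}$.

By (4.8), $|f(m)|^2\le4(1-\kappa_m^2)$, and in the disc $|t-m|<\sigma/3$,

$$|f'(t)|\le Cg_m\le C\kappa_m^3/k_0^2,\qquad|f(t)-f(m)|\le C\kappa_m^2/k_0 .$$

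For large $k_0$, Lemma 4.2 therefore applies in this disc with $\kappa=\kappa_m/2$ and $k=k(m)$. Set

$$v_m=\exp\phi_{k(m)}(m),\qquad\xi_m=v_{m+1}-1/v_m-f(m+\tfrac12).$$

Oddness gives $v_0=1$. For $m\in I_k$ with $m<m_0$, the number $\xi_m$ equals $\mathcal R[\phi_k](m+\frac12)$, except at the last index of $I_k$. There the change from $\phi_k$ to $\phi_{k-1}$ adds $O(2^{-k}k/J)$. Thus

$$\sum_{m\in I_k,\ m<m_0}|\xi_m|\le Ck^32^{-k}/J.\tag{4.11}$$

The function arsinh is purely imaginary on $(-i,i)$, so (4.9) gives $|\operatorname{Re}\phi_0(m)|\le C\varepsilon\sigma^{-2}/\kappa_m$. By (4.10), the indices $m\ge\nu/2$ contribute at most $C/k$ to $\sum_{I_k}g_m\kappa_m^{-2}$, and the others contribute at most $CJ^{-1/2}$. Hence

$$\sum_{m\in I_k}\big|\log|v_m|\big|\le C(\varepsilon+k^{-1/2}).\tag{4.12}$$

*Step 2: the true solution.* Let $w_m=Y_m/Y_{m-1}$ and $e_m=w_m-v_m$. Then

$$e_0=0,\qquad e_{m+1}=-\frac{e_m}{w_mv_m}-\xi_m .$$

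We claim that $|e_m|\le(\frac23)^k/J$ whenever $m\le m_0$ and $m$ or $m-1$ lies in $I_k$.

Suppose this holds up to some $m\in I_k$. Then the $w_j$ with $j\le m$ are nonzero. By (4.12),

$$\sum_{j\in I_k,\ j\le m}\Big(\big|\log|v_j|\big|+\big|\log|w_j|\big|\Big)\le C\big(\varepsilon+k^{-1/2}+k(\tfrac23)^k\big)\le\log\tfrac54$$

for large $k_0$ and small $\varepsilon$. At the first index of $I_k$ the error is at most $(\frac23)^{k+1}/J$. So, if $m<m_0$, (4.11) gives

$$|e_{m+1}|\le\tfrac54\big((\tfrac23)^{k+1}+Ck^32^{-k}\big)/J\le(\tfrac23)^k/J$$

for large $k_0$. This proves the claim.

There are at most $J$ intervals $I_k$, so

$$|Y_m|\ge e^{-J}\qquad(-1\le m\le m_0).\tag{4.13}$$

If $\nu=2\ell$, then $m_0\ge\ell$ and the proof is complete. From now on $\nu<2\ell$, so that $|s|a(\nu)=2$. By (4.9), $s=i|s|e^{i\vartheta}$ with $|\vartheta|\le C\varepsilon\sigma^{-2}$.

*Step 3: the data at $m_0$.* Put $\kappa=\kappa_{m_0}\in[k_0/J,(k_0+1)/J)$ and $\beta=a(m_0)/a(\nu)$. By (4.8), $1-\kappa^2\le\beta\le(1-\kappa^2)^{1/2}$. The three quantities $|e_{m_0}|$, $g_{m_0}\kappa^{-2}$ and $|\vartheta|/\kappa$ are all $O(\kappa/k_0)$. Therefore

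$$w_{m_0}=e^{\operatorname{arsinh}(i\beta)}+O(\kappa/k_0)=\sqrt{1-\beta^2}+i\beta+O(\kappa/k_0).$$

Now fix $k_0$ sufficiently large, and absorb it into the constants. We obtain

$$0\le\nu-m_0\le C\sigma,\qquad\operatorname{Re}w_{m_0}\ge c/\sigma,\qquad|w_{m_0}-i|\le C/\sigma.\tag{4.14}$$

In the remaining case $J<2k_0$, the number $\nu$ is bounded and is less than $2\ell$. The bound on $\vartheta$ still holds, and (4.13) and (4.14) hold with $m_0=0$, $w_0=1$. Step 4 covers both cases.

*Step 4: passing the turning point $\nu$.* Put

$$U_m=i^{m_0-1-m}\,Y_m/Y_{m_0-1},\qquad d_m=U_m-U_{m-1},\qquad\Omega_m=\operatorname{Im}(U_{m-1}\overline U_m),$$

and $\beta_m=2a(m+\frac12)/a(\nu)$. Then $U_{m+1}=e^{i\vartheta}\beta_mU_m-U_{m-1}$, so

$$d_{m+1}=d_m+(e^{i\vartheta}\beta_m-2)U_m,\qquad\Omega_{m+1}=\Omega_m-\beta_m|U_m|^2\sin\vartheta.\tag{4.15}$$

We have $U_{m_0-1}=1$, and (4.14) gives $|d_{m_0}|\le C/\sigma$ and $\Omega_{m_0}\ge c/\sigma$.

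Let $m_1=\lceil\nu\rceil$ and $m_2=m_1+\lceil T\sigma\rceil$. The constants below do not depend on $T\ge1$. For $m_0\le m<m_1$, (4.8) gives $|e^{i\vartheta}\beta_m-2|\le C\sigma^{-2}$. Thus $|U_{m-1}|+\sigma|d_m|$ grows by a factor at most $1+C/\sigma$ in each of these $O(\sigma)$ steps. It follows that $|U_m|+\sigma|d_m|\le C$ for $m_0\le m\le m_1$.

Let $m_*$ be the first $m\ge m_1$ with $|U_m|\ge|U_{m-1}|$, or $\infty$ if there is none. Consider indices $m$ with $m_0\le m\le m_2$ and $m<m_*$. For these, $|U_m|\le C$ and $\beta_m\le CT$. The terms involving $\vartheta$ in (4.15) therefore contribute at most $C\varepsilon T^2/\sigma$ in total. If $\varepsilon T^2$ is small, this gives $\Omega_m\ge c/\sigma$.

For $j\ge m_1$ the recurrence gives

$$0\le(\beta_j-2)|U_j|\le|U_{j+1}|-2|U_j|+|U_{j-1}|.$$

If $m\ge m_1$, we sum these inequalities and use $|U_m|<|U_{m-1}|$ to get

$$\sum_{j=m_1}^{m-1}(\beta_j-2)|U_j|\le|d_{m_1}|\le C/\sigma.\tag{4.16}$$

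By (4.15), $|d_m|\le C/\sigma$ for all the indices considered. Since $\Omega_m\le|d_m||U_m|$, they all satisfy $|U_m|\ge c$.

If $m_*>m_2$, then (4.16) yields $\sum_{j=m_1}^{m_2-1}(\beta_j-2)\le C/\sigma$. But (4.8) gives $\beta_j-2\ge c\sigma^{-2}$ for $j\ge\nu+\sigma$, so the sum is at least $c(T-3)/\sigma$. This is impossible once $T$ is large.

Thus $m_*\le m_2$, and (∗) extends the bound $|U_m|\ge c$ to all $m\ge m_0$. With (4.13) we conclude that $|Y_m|\ge ce^{-J}$ for all $m$. Since $J\le C\ell^{1/3}$, the proof is complete. □

**Theorem 4.4.** *Let $A_2=\dots=A_\ell=0$, with any block sizes $n_1\ge\dots\ge n_\ell$. For the parameters (4.6),*

$$\|\mathcal L^k\|_*\le\exp\big(C\ell^{1/3}-ck\ell^{-2/3}\big)\qquad(k\ge0).$$

*In particular, $\rho(\mathcal L)\le1-c\ell^{-2/3}$.*

*Proof.* By Lemma 2.1 it suffices to treat $\mathcal L_m$ for $1\le m\le\ell$. The cases $\ell<\ell_0$ involve finitely many matrices, each of spectral radius less than 1, and are covered by the choice of constants.

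Let $\ell\ge\ell_0$ and $r=1-\varepsilon\ell^{-2/3}$, where we may assume $\varepsilon\le\frac12$. If $r\le|\lambda|<1$ and $s=(\lambda-1)/(\lambda+1)$, then

$$|\operatorname{Re}s|=\frac{1-|\lambda|^2}{2(1+|\lambda|^2)}(1+|s|^2)\le\varepsilon\ell^{-2/3}(1+|s|^2).$$

So Proposition 4.3 applies, and $\rho(\mathcal L_m)<r$.

The function $B(\lambda)=y_m(s)/y_m(-s)$ is a finite Blaschke product, and $B(\mathcal L_m)=0$ by the Cayley–Hamilton theorem. Von Neumann's inequality [13] states that $\|h(X)\|\le\max_{|z|=1}|h(z)|$ for a contraction $X$ and a function $h$ analytic on the closed unit disc. Taking $h(z)=(B(\lambda)-B(z))/(\lambda-z)$, we find

$$\|(\lambda I-\mathcal L_m)^{-1}\|\le\frac2{(1-r)|B(\lambda)|}\qquad(|\lambda|=r).$$

The sequence $Z_j=(-1)^jY_j(-s)$ satisfies the recurrence in (4.7), and $|Z_jY_{j-1}-Z_{j-1}Y_j|=2$. Hence, for $|\lambda|=r$,

$$\frac r{|B(\lambda)|}=\Big|\frac{Z_{m-1}}{Y_{m-1}}\Big|\le1+\sum_{j=1}^{m-1}\frac2{|Y_jY_{j-1}|}\le\exp(C\ell^{1/3}).$$

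Cauchy's integral over $|\lambda|=r$ now gives $\|\mathcal L_m^k\|\le r^k\exp(C\ell^{1/3})$. □

**Corollary 4.5.** *Let $A_2=\dots=A_\ell=0$ and $n_1>\dots>n_\ell$. Then*

$$c\,\ell^{-2/3}\le1-\inf_{\alpha_1,\dots,\alpha_\ell>0}\rho(\mathcal L)\le C\ell^{-2/3}.$$

*For all sufficiently large $\ell$ and all $0<\tau<1$, the least $k$ for which some choice of parameters gives $\|\mathcal L^k\|_*\le\tau$ is*

$$\Theta\big(\ell+\ell^{2/3}\log(1/\tau)\big),$$

*with absolute constants. The parameters (4.6) attain both orders.*

*Proof.* In view of Theorems 4.1 and 4.4 and the inequality $\|\mathcal L^k\|_*\ge\rho(\mathcal L)^k$, it remains to show that $k\ge\ell$ is necessary. We have $\mathcal L_\ell=DU$, where $U$ is unitary and $D$ fixes every vector whose first coordinate is zero. If $k<\ell$, there is a vector $x\ne0$ such that $Ux,\dots,U^kx$ all have first coordinate zero. Then $\|\mathcal L_\ell^kx\|=\|x\|$. □

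The delay in the last proof is the phenomenon measured by the hypocontractivity index of [1].

The hypothesis on the block sizes in Theorem 4.1 cannot simply be dropped. If $n_1=\dots=n_\ell$, only $\mathcal L_\ell$ occurs. By the continued fraction form of Routh's criterion [14], every real polynomial of degree $\ell-1$ with constant term 1 and all zeros in $\operatorname{Re}s<0$ equals $y_\ell/(1+s)$ for $\alpha_1=1$ and suitable $\alpha_2,\dots,\alpha_\ell>0$. The polynomial $(1+s)^{\ell-1}$ then gives $\rho(\mathcal L)=0$. The exponent $2/3$ thus comes from serving chains of all lengths with one parameter sequence.

All results above concern exact Schur complements and exact solution of both half-steps. They count iterations rather than arithmetic, and the constants have not been optimized.
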